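# Sharp Zero-Free Regions and Convergent Expansions for High-Dimensional Exponential Families on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real polynomial $f$ of degree at most $p$, let $\Psi_d(f)$ be the normalizing constant of the density proportional to $e^f$ on the unit sphere in $\mathbb R^d$. Let $\|f\|$ be the maximum of $|f|$ on the sphere, and put $N=(d-2)/p^2$. We prove that if $\|f\|\le1$, then $\Psi_d(N\zeta f)$ has no zeros in an explicit complex domain that depends only on $p$. As $p\to\infty$ these domains increase to Kapteyn's domain from the theory of Kepler's equation, and zeros accumulate at every point of its boundary. It follows that the cumulant series for $\log\Psi_d(f)$ converges geometrically when $\|f\|<\lambda_pN$. The constant $\lambda_p$ is optimal for every odd $p$ and tends to the Laplace limit $0.6627\ldots$. After an explicit reweighting, the series for $\log\Psi_d(f)$ and for the covariance matrix converge geometrically whenever $\|f\|<N$. This threshold is optimal for every even $p$. For even $p\ge4$ it separates deterministic quasi-polynomial-time approximation from NP-hardness.

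## 1. Introduction

Fix integers $d\ge3$ and $p\ge1$, and write $\mathrm dx$ for the uniform probability measure on the unit sphere $\mathcal S^{d-1}\subset\mathbb R^d$. Each real polynomial $f$ of degree at most $p$ determines a random unit vector $X$ with density

$$\phi(x;f)=[\Psi_d(f)]^{-1}e^{f(x)},\qquad \Psi_d(f)=\int_{\mathcal S^{d-1}}e^{f(x)}\,\mathrm dx. \tag{1.1}$$

This is the exponential family of Beran [8]. The case $p=1$ gives the von Mises–Fisher distributions. The case $p=2$ gives the Fisher–Bingham distributions, among them those of Bingham [9], for which $f(x)=x^\top\Sigma x$. Higher degrees allow many modes and include the Gibbs measures of spherical spin glasses.

Bagyan and Richards [2] expanded the Bingham normalizing constant and covariance matrix as $d\to\infty$. They assumed only that the Frobenius norm of $\Sigma$ is $O(d^{r/2})$ with $r<1$, and they treated matrix analogues in [3]. For quadratic $f$ there are also the saddlepoint approximations of Kume and Wood [12] and the uniform asymptotics of Wu, Zhang, and Zhang [18]. These methods depend on the eigenvalues of $\Sigma$ and have no counterpart when $p\ge3$.

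Beyond the quadratic case, the closest results we know are the following. Katsevich and Katsevich [11] expanded the logarithm of a Laplace integral on $\mathbb R^d$ to any fixed order, under operator-norm bounds on the derivative tensors, when the expansion parameter tends to zero. Barvinok [6] proved that Gaussian integrals of exponentials of sums of Lipschitz functions do not vanish, under conditions on how the summands share variables. Bencs, Liu, and Regts [7] located the zeros of $\Psi_d(\zeta f)$, with high probability, when $f$ has independent Gaussian coefficients.

In this article we answer the question suggested by [2]: if nothing is known about the parameter except its norm, how large can that norm be before complete expansions fail? With $\|f\|=\max_{\mathcal S^{d-1}}|f|$, the answer is

$$N=(d-2)/p^2. \tag{1.2}$$

For $\|f\|\le\theta N$ with $\theta<1$, we obtain expansions that converge at a geometric rate depending only on $\theta$. For $\theta>1$ and even $p$, we show that no such expansions exist. Below the threshold, (1.1) satisfies the curvature condition of Bakry and Émery [4], so the rapid mixing of its Langevin diffusion is classical. Our results concern complex zeros, convergent series, and deterministic approximation.

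The main tool is a maximum principle on a complex neighborhood of the sphere. It was suggested by the complex Langevin method of Parisi [15], in which confinement to a strip plays a known role (Aarts, Giudice, and Seiler [1]). Sjöstrand and Wang [16] used maximum principles in the complex domain for other high-dimensional integrals. The passage from a zero-free region to an algorithm follows Barvinok [5].

Section 2 locates the zeros of $\Psi_d$ and contains the main result, Theorem 2.3. Sections 3 and 4 give the expansions of $\log\Psi_d(f)$ and $\mathrm{Cov}(X)$. Section 5 gives numerical values of the bounds and the computational threshold. The proofs are collected in the Appendix.

## 2. Zeros of the normalizing constant

For a function $f$ on $\mathbb C^d$ and an orthonormal pair $x,v\in\mathbb R^d$, write

$$f_{x,v}(t)=f(x\cos t+v\sin t),\qquad t\in\mathbb C.$$

For $\rho>0$, define the compact *tube*

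$$\mathcal T_\rho=\{x\cos t+v\sin t:\ x,v\text{ orthonormal},\ |\mathrm{Im}\,t|\le\rho\}.$$

After a change of the pair $(x,v)$, every point of $\mathcal T_\rho$ can be written with $t=is$ and $0\le s\le\rho$. If $f$ is complex-valued and $\Psi_d(f)\ne0$, we put $\mathbb E_f(g)=[\Psi_d(f)]^{-1}\int ge^f\,\mathrm dx$.

**Theorem 2.1.** *Let $f$ be a polynomial with complex coefficients. Suppose that, for some $\rho>0$ and all orthonormal pairs $x,v$,*

$$\mathrm{Im}\,f_{x,v}'(i\rho)<(d-2)\tanh\rho. \tag{2.1}$$

*Then $\Psi_d(f)\ne0$. Moreover, for every complex polynomial $g$, the number $\mathbb E_f(g)$ lies in the convex hull of $g(\mathcal T_\rho)$.*

Condition (2.1) permits the phase of $e^f$ to vary by a multiple of $d$. For real $f$ and $\rho\to0$, it becomes the Bakry–Émery condition with $d-2$ in place of $d-1$. That condition therefore excludes zeros under complex perturbations of size proportional to $d$.

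**Corollary 2.2.** *Let $f$ be a real polynomial of degree at most $p$ such that $f_{x,v}''(0)\le\theta(d-2)$ for all orthonormal pairs, where $0\le\theta<1$. Then $\Psi_d(f+h)\ne0$ for every complex polynomial $h$ of degree at most $p$ with*

$$\|h\|\le\frac{(1-\theta)^{3/2}(d-2)}{6p^{5/2}}.$$

We now turn to conditions that involve only $\|f\|$. Let $\mathcal P_{d,p}$ be the set of real polynomials on $\mathbb R^d$ of degree at most $p$ with $\|f\|\le1$, and let

$$\mathcal Z_{d,p}=\{\zeta\in\mathbb C:\ \Psi_d(N\zeta f)=0\text{ for some }f\in\mathcal P_{d,p}\}.$$

Throughout, $a$ and $b$ denote the real and imaginary parts of $\zeta$. Put

$$\mu(\zeta,s)=(a^2\sinh^2s+b^2\cosh^2s)^{1/2},$$

and define

$$\begin{aligned}\mathcal K_p&=\{\zeta:\ \mu(\zeta,s)<p\tanh(s/p)\text{ for some }s>0\},\\ \mathcal K&=\{\zeta:\ \mu(\zeta,s)<s\text{ for some }s>0\}.\end{aligned} \tag{2.2}$$

These sets are unions of open ellipses centered at $0$, and $\mathcal K_p$ increases to $\mathcal K$. Each lies in the unit disc and meets the real axis in $(-1,1)$. The largest disc about $0$ contained in $\mathcal K_p$ has radius

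$$\lambda_p=\max_{s>0}\frac{p\tanh(s/p)}{\cosh s}. \tag{2.3}$$

Thus $\lambda_1=1/2$, $\lambda_2\simeq0.6006$, and $\lambda_3\simeq0.6315$. The sequence increases to the Laplace limit, $\max_{s>0}s/\cosh s\simeq0.6627$.

The set $\mathcal K$ is the eye-shaped domain that occurs in the theory of Kapteyn series [17, Chapter XVII]. Its boundary satisfies $|\zeta e^{\sqrt{1-\zeta^2}}|=|1+\sqrt{1-\zeta^2}|$. Our proofs use only the definition (2.2).

**Theorem 2.3.**

*(i) For all $d\ge3$ and $p\ge1$, the sets $\mathcal Z_{d,p}$ and $\mathcal K_p$ are disjoint.*

*(ii) For each odd $p$, $\mathrm{dist}(\pm i\lambda_p,\mathcal Z_{d,p})\to0$ as $d\to\infty$.*

*(iii) For each even $p$, $\mathrm{dist}(\pm1,\mathcal Z_{d,p})\to0$ as $d\to\infty$.*

*(iv) For every $\zeta_0\in\partial\mathcal K$, $\mathrm{dist}(\zeta_0,\mathcal Z_{d,p})\to0$ as $p\to\infty$ and $d/p^2\to\infty$.*

By (i) and (iv), $\mathcal K$ is the largest connected open set containing $0$ whose compact subsets are eventually free of zeros in this limit. For $p=1$, part (i) contains the classical fact that the Bessel function $J_\nu$, with $\nu=(d-2)/2$, has no zero in $(0,\nu)$.

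We do not determine the optimal radius for a fixed even $p$, or the optimal real interval for a fixed odd $p\ge3$. Since $\mathcal P_{d,p-1}\subset\mathcal P_{d,p}$, Theorem 2.3 determines both up to a factor $1+O(1/p)$.

## 3. Convergent expansion of the normalizing constant

In this section and the next, $f$ is a real polynomial of degree at most $p$, and $\theta>0$ is a number such that

$$\|f\|\le\theta N. \tag{3.1}$$

Only an upper bound on $\|f\|$ is needed. One such bound is the sum of the Frobenius norms of the coefficient tensors of $f$.

Let $U$ be uniformly distributed on $\mathcal S^{d-1}$, and let $\kappa_j(f)$ be the $j$th cumulant of $f(U)$. It is a homogeneous polynomial of degree $j$ in the coefficients of $f$. It can be computed from the formula

$$\mathbb E\prod_{i=1}^dU_i^{2k_i}=\frac{(1/2)_{k_1}\cdots(1/2)_{k_d}}{(d/2)_{k_1+\cdots+k_d}}, \tag{3.2}$$

in which $(\cdot)_k$ is the rising factorial. Monomials with an odd exponent have mean zero.

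**Proposition 3.1.** *Under (3.1), $|\kappa_j(f)|\le2\theta N\,(j-1)!\,(\theta/\lambda_p)^{j-1}$ for all $j\ge1$. If $\theta<\lambda_p$, then for all $m\ge1$,*

$$\Big|\log\Psi_d(f)-\sum_{j=1}^{m-1}\frac{\kappa_j(f)}{j!}\Big|\le\frac{2\theta N}{m}\,\frac{(\theta/\lambda_p)^{m-1}}{1-\theta/\lambda_p}. \tag{3.3}$$

*If $p$ is odd and $\theta>\lambda_p$, then for all large $d$ the series diverges for some $f$ satisfying (3.1).*

In particular, suppose that $p$ is fixed and $\|f\|=O(d^{r/2})$. Then the remainder in (3.3) is $O(d^{1-m(2-r)/2})$, so we have a complete asymptotic expansion in every degree and for every $r<2$.

For odd $p$, the divergence beyond $\lambda_p$ is caused by zeros near the imaginary axis, and it can be removed by reweighting the terms. For $0<\theta<1$, put $w=2\theta/(1+\theta^2)$, so that $w<1$. Let $\omega_{0,m}=1$ and, for $j\ge1$, let

$$\omega_{j,m}=\sum_{l\ge0:\ j+2l<m}\frac{j}{j+2l}\binom{j+2l}{l}\frac{\theta^{2l}}{(1+\theta^2)^{j+2l}}. \tag{3.4}$$

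This is the probability that a simple random walk, stepping upward with probability $1/(1+\theta^2)$, reaches level $j$ in fewer than $m$ steps.

**Theorem 3.2.** *If (3.1) holds with $\theta<1$, then for all $m\ge1$,*

$$\Big|\log\Psi_d(f)-\sum_{j=1}^{m-1}\omega_{j,m}\frac{\kappa_j(f)}{j!}\Big|\le\frac{\sqrt2\,Nw^m}{(1-w^2)^{1/2}}. \tag{3.5}$$

*Conversely, fix an even $p$ and $\theta>1$. There do not exist constants $C>0$ and $\eta\in(0,1)$, and polynomials $Q_{d,m}$ of degree less than $m$ in the coefficients of $f$, such that $|\log\Psi_d(f)-Q_{d,m}(f)|\le CN\eta^m$ for all $d$, all $m$, and all $f$ satisfying (3.1).*

## 4. Convergent expansion of the covariance matrix

The same weights serve for the moments of $X$. For a polynomial $g$, let $\kappa_j(g;f)$ be the joint cumulant of $g(U)$ and $j$ copies of $f(U)$. Let $\Gamma_j(f)$ be the matrix whose $(k,l)$ entry is the joint cumulant of $U_k$, $U_l$, and $j$ copies of $f(U)$. Thus $\Gamma_0(f)=I_d/d$.

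**Theorem 4.1.** *Let $X$ have the density (1.1), and suppose that (3.1) holds with $\theta<1$. Then for all $m\ge1$,*

$$\Big\|\mathrm{Cov}(X)-\sum_{j=0}^{m-1}\omega_{j,m}\frac{\Gamma_j(f)}{j!}\Big\|_{\mathrm{op}}\le\frac{28(m+2)w^m}{(d-2)(1-w)^2}. \tag{4.1}$$

*For every real polynomial $g$ of degree at most $q$,*

$$\Big|\mathbb E\,g(X)-\sum_{j=0}^{m-1}\omega_{j,m}\frac{\kappa_j(g;f)}{j!}\Big|\le\frac{\cosh(q/p)\,\|g\|\,w^m}{(1-w^2)^{1/2}}. \tag{4.2}$$

*Also, $\|\Gamma_j(f)\|_{\mathrm{op}}\le8\,j!\,(4\theta)^j/(d-2)$ for all $j\ge0$.*

The factor $1/(d-2)$ in (4.1) matches the size of the leading term $I_d/d$. If $p$ is fixed and $\|f\|=O(d^{r/2})$ with $r<2$, the last assertion shows that the weights may be omitted, and that the remainder is then $O(d^{-1-m(2-r)/2})$.

For example, for a Bingham distribution with $\mathrm{tr}\,\Sigma=0$ and $\|\Sigma\|_{\mathrm{op}}=O(d^{r/2})$, taking $m=2$ gives

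$$\mathrm{Cov}(X)=\frac1dI_d+\frac{2}{d(d+2)}\Sigma+O(d^{r-3})$$

in operator norm. Each further term improves the order of the error. In comparison, the error bound for the covariance expansion in [2] stays at $O(d^{r-3/2})$, in Frobenius norm, as more terms are retained.

## 5. Implications for applications

Table 1 evaluates (3.3) at two of the dimensions reported in the survey of applications in [2]. We take $\|f\|\le d^{1/2}$, which is just outside the growth rates allowed there. Since the entries bound the error in $\log\Psi_d(f)$, they control the relative error in $\Psi_d(f)$.

**Table 1.** The bound (3.3) with $\theta N=d^{1/2}$, rounded upward.

| $p$ | $d$ | $m=3$ | $m=6$ | $m=10$ |
|---|---|---|---|---|
| 2 | 1,000 | 1.2 | $5.6\times10^{-3}$ | $6.7\times10^{-6}$ |
| 2 | 62,501 | 0.13 | $1.2\times10^{-6}$ | $3.5\times10^{-13}$ |
| 3 | 1,000 | 7.9 | 0.37 | $9.1\times10^{-3}$ |
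| 3 | 62,501 | 0.58 | $5.4\times10^{-5}$ | $3.4\times10^{-10}$ |

When $p=2$, methods based on eigenvalues remain available for $\theta>1$. For even $p\ge4$, the next result shows that the threshold $\theta=1$ limits every method of computation.

**Theorem 5.1.** *Fix $p$ and $\theta$. Consider as input the rational coefficients of a polynomial $f$ that is known to satisfy (3.1).*

*(i) If $\theta<1$ and $0<\epsilon<1$, a deterministic algorithm computes $\log\Psi_d(f)$ to within $\epsilon$ in time $d^{O(\log(d/\epsilon))}$ times a polynomial in the input length.*

*(ii) If $\theta>1$ and $p\ge4$ is even, then for every fixed $\delta>0$ it is NP-hard to compute $\log\Psi_d(f)$ to within $d^{1-\delta}$.*

## A. Appendix: Proofs

Three auxiliary results, Lemmas A.1–A.3, are stated and proved in Section A.5. We also use two theorems of Bernstein [10]. The first is that a trigonometric polynomial $h$ of degree at most $p$ satisfies $\max_{\mathbb R}|h'|\le p\max_{\mathbb R}|h|$. The second is that a function on a compact interval is analytic there if its uniform distance from the polynomials of degree less than $m$ decays geometrically in $m$.

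### A.1 The proofs of Theorem 2.1 and Corollary 2.2

*Proof of Theorem 2.1.* Let $\Delta$ and $\nabla$ be the Laplacian and gradient on $\mathcal S^{d-1}$. Put

$$Lu=\Delta u+\nabla f\cdot\nabla u,$$

where the dot product is complex bilinear. We first prove the following assertion.

$(*)$ *If $g$ is a complex polynomial and $Lu=g$ has a nonconstant solution $u$ in the Sobolev space $H^2(\mathcal S^{d-1})$, then $\mathrm{Re}\,g<0$ at some point of $\mathcal T_\rho$.*

By Lemma A.1, $u$ is the restriction of an entire function on $\mathbb C^d$, which we also call $u$. Consider the maximum of $\mathrm{Re}\,u$ on $\mathcal T_\rho$.

This maximum is not attained at a real point $x$. If it were, then for every unit vector $v\perp x$ the harmonic function $\mathrm{Re}\,u_{x,v}$ would have a local maximum at $0$. Then $u$ would be constant on every great circle through $x$, and hence on the sphere.

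Let the maximum be attained at $z_0=x\cos(is)+v\sin(is)$, where $0<s\le\rho$. The function $u_{x,v}$ is not constant, since the maximum is not attained at $x$. The maximum principle on the strip $|\mathrm{Im}\,t|\le\rho$ therefore forces $s=\rho$. Differentiating along the edge of the strip, and applying Hopf's boundary lemma across it, we obtain

$$u_{x,v}'(i\rho)=-i\nu\ \text{ for some }\nu>0,\qquad \mathrm{Re}\,u_{x,v}''(i\rho)\le0. \tag{A.1}$$

Complete $x,v$ to an orthonormal basis $x,v,e_3,\ldots,e_d$ of $\mathbb R^d$. For $k=1,2$, put

$$\partial_j^ku(t)=\frac{\mathrm d^k}{\mathrm d\varphi^k}\,u_{x\cos\varphi+e_j\sin\varphi,\,v}(t)\Big|_{\varphi=0},$$

and define $\partial_jf$ in the same way. In latitude coordinates with pole $v$, the metric of the sphere is $\mathrm dt^2$ plus $\cos^2t$ times the metric of $\mathcal S^{d-2}$. For real $|t|<\pi/2$, the equation $Lu=g$ therefore gives

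$$g_{x,v}=u_{x,v}''+\big[f_{x,v}'-(d-2)\tan t\big]u_{x,v}'+\frac1{\cos^2t}\sum_{j=3}^d\big(\partial_j^2u+\partial_jf\,\partial_ju\big). \tag{A.2}$$

Both sides are holomorphic for $|\mathrm{Re}\,t|<\pi/2$, so (A.2) also holds at $t=i\rho$.

Let $c_j$ be the complex directional derivative of $u$ at $z_0$ along $e_j$. Rotating $x$ toward $e_j$ keeps $z_0$ in $\mathcal T_\rho$, so

$$\mathrm{Re}(c_j\cosh\rho)=0,\qquad \mathrm{Re}\,\partial_j^2u(i\rho)\le0.$$

Rotating $v$ toward $e_j$ also keeps $z_0$ in $\mathcal T_\rho$, so $\mathrm{Re}(ic_j\sinh\rho)=0$. Hence $c_j=0$, and so $\partial_ju(i\rho)=c_j\cosh\rho=0$. Taking real parts in (A.2) and using (A.1) and (2.1), we find

$$\mathrm{Re}\,g(z_0)\le\nu\big[\mathrm{Im}\,f_{x,v}'(i\rho)-(d-2)\tanh\rho\big]<0.$$

This proves $(*)$.

The operator $L:H^2\to L^2$ is a compact perturbation of $\Delta$, so it is Fredholm of index zero. By $(*)$ with $g=0$, its kernel consists of the constants. Its range therefore has codimension one. Since $e^fLu=\mathrm{div}(e^f\nabla u)$, the range lies in the hyperplane

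$$\Big\{g\in L^2:\ \int ge^f\,\mathrm dx=0\Big\},$$

and so it equals that hyperplane.

If $\Psi_d(f)$ were zero, then $Lu=1$ would have a solution, necessarily nonconstant. This contradicts $(*)$, so $\Psi_d(f)\ne0$.

For any polynomial $g$ we can now solve $Lu=g-\mathbb E_f(g)$. If $u$ is constant, then $g=\mathbb E_f(g)$ on the sphere. Otherwise $(*)$ applies. In both cases,

$$\mathrm{Re}\,\mathbb E_f(g)\ge\min_{\mathcal T_\rho}\mathrm{Re}\,g.$$

Applying this to $e^{i\varphi}g$ for every real $\varphi$ shows that $\mathbb E_f(g)$ lies in the convex hull of $g(\mathcal T_\rho)$. $\square$

*Proof of Corollary 2.2.* The hypothesis gives $f_{x,v}''\le d-2$ on all of $\mathbb R$. Hence

$$0=f_{x,v}(t\pm2\pi)-f_{x,v}(t)\le\pm2\pi f_{x,v}'(t)+2\pi^2(d-2),$$

so that $|f_{x,v}'|\le\pi(d-2)$ on $\mathbb R$. Taylor's series and Bernstein's inequality now yield

$$\mathrm{Im}\,f_{x,v}'(i\rho)\le(d-2)\big[\theta\rho+\pi(\sinh p\rho-p\rho)\big],\qquad |h_{x,v}'(i\rho)|\le pe^{p\rho}\|h\|.$$

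Choose $\rho^2=(1-\theta)/(2p^3)$, so that $p\rho\le2^{-1/2}$. Then $\sinh p\rho-p\rho\le(p\rho)^3/5$ and $\tanh\rho\ge\rho-\rho^3/3$. Since $\pi/5+1/3<1$,

$$(d-2)\tanh\rho-\mathrm{Im}\,f_{x,v}'(i\rho)\ge(d-2)\big[(1-\theta)\rho-p^3\rho^3\big]=\frac{(d-2)(1-\theta)^{3/2}}{(2p)^{3/2}}.$$

The right side exceeds $pe^{p\rho}\|h\|$, because $e^{p\rho}<2.1$ and $2.1/6<2^{-3/2}$. Thus $f+h$ satisfies (2.1). $\square$

### A.2 The proof of Theorem 2.3

*Part (i).* Let $f\in\mathcal P_{d,p}$ and $\mu(\zeta,s)<p\tanh(s/p)$, and put $\rho=s/p$. By Bernstein's inequality, Lemma A.2 applies to $f_{x,v}'/p$. Hence

$$\mathrm{Im}\big[N\zeta f_{x,v}'(i\rho)\big]\le Np\,\mu(\zeta,s)<(d-2)\tanh\rho, \tag{A.3}$$

and Theorem 2.1 gives $\Psi_d(N\zeta f)\ne0$.

For later use, we note that Theorem 2.1 and Lemma A.2 also give

$$|\mathbb E_{N\zeta f}(g)|\le\max_{\mathcal T_\rho}|g|\le\|g\|\cosh(qs/p) \tag{A.4}$$

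for every real polynomial $g$ of degree at most $q$.

*A reduction for parts (ii)–(iv).* We follow the principle of Yang and Lee [19] that zeros must approach a singularity of the limiting free energy. Since $\mathcal Z_{d,p}=-\mathcal Z_{d,p}$, one choice of sign suffices in (ii) and (iii).

Take $f(x)=P(x_1)$, where $P$ has degree at most $p$ and $|P|\le1$ on $[-1,1]$. For $|y|<p\pi/2$, put

$$h_p(y)=P(\sin(y/p)),\qquad V_p(y)=-p^2\log\cos(y/p).$$

Then $V_p''\ge1$, $V_p(y)\ge y^2/2$, and

$$\Psi_d(N\zeta f)=\int e^{N[\zeta h_p(y)-V_p(y)]}\,\mathrm dy\Big/\int e^{-NV_p(y)}\,\mathrm dy.$$

In (ii) and (iii), $p$ and $P$ will be fixed, and we write $h=h_p$ and $V=V_p$. In (iv), $h_p$ will converge locally uniformly to a function $h$, and $V_p$ converges locally uniformly to $V(y)=y^2/2$. In every case $N\to\infty$, and the integrands are bounded by $e^{N(|\zeta|-y^2/2)}$. Laplace's principle gives, for real $\zeta$,

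$$N^{-1}\log\Psi_d(N\zeta f)\longrightarrow F(\zeta):=\max_y\,[\zeta h(y)-V(y)]. \tag{A.5}$$

Our examples will satisfy $|h''|\le1$. For $-1<\zeta<1$, the maximizer $y(\zeta)$ is then the unique solution of $\zeta h'(y)=V'(y)$, and $F'(\zeta)=h(y(\zeta))$.

Let $\zeta_0$ be the point under consideration. In each case the segment $[0,\zeta_0)$ lies in $\mathcal K_p$ or, for (iv), in $\mathcal K$. Suppose that, along a subsequence, a fixed disc about $\zeta_0$ avoids $\mathcal Z_{d,p}$. By (i) and compactness, some bounded convex open neighborhood $\Omega$ of $[0,\zeta_0]$ then avoids $\mathcal Z_{d,p}$ eventually along that subsequence.

The functions on the left of (A.5) then extend holomorphically to $\Omega$. They vanish at $0$ and have real parts at most $\sup_\Omega|\zeta|$, so a further subsequence converges locally uniformly to a holomorphic function. Consequently,

$$F|_{\Omega\cap\mathbb R}\text{ extends holomorphically to }\Omega. \tag{A.6}$$

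It remains to contradict (A.6) in each case.

*Part (ii).* For odd $p$, define $P$ by $P(\sin\varphi)=\sin p\varphi$, so that $h(y)=\sin y$. Put $\chi(y)=p\tan(y/p)/\cos y$. For small real $y$,

$$F'(\chi(y))=\sin y. \tag{A.7}$$

Let $s_p$ attain the maximum in (2.3). The function $\chi$ is holomorphic near $[0,is_p]$, maps that segment onto $[0,i\lambda_p]$, and satisfies $\chi'(is_p)=0$. Under (A.6), the identity (A.7) persists near $[0,is_p]$. Differentiating it at $is_p$ gives $0=\cosh s_p$, a contradiction.

*Part (iii).* For even $p$, define $P$ by

$$P(\sin\varphi)=-\cos p\varphi, \tag{A.8}$$

so that $h(y)=-\cos y$. Since $1-\cos y\le y^2/2\le V(y)$, we have $F(\zeta)=-\zeta$ for $0\le\zeta\le1$. Expanding at $y=0$ shows that $F(\zeta)>-\zeta$ for $\zeta>1$. Thus $F$ is not analytic at $1$, contrary to (A.6).

*Part (iv).* The only real points of $\partial\mathcal K$ are $\pm1$. They are limits of nonreal boundary points, because $\mathcal K$ is open, contains $(-1,1)$, and lies in the unit disc. We may therefore assume that $\zeta_0$ is not real.

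Off the real axis, $\mu(\zeta,s)/s\to\infty$ as $s\to0$ or $s\to\infty$, locally uniformly in $\zeta$. Hence $\inf_s\mu(\zeta,s)/s$ is attained and is continuous there. It follows that $\mu(\zeta_0,s)\ge s$ for all $s>0$, with equality at some $s_0>0$. In particular, $[0,\zeta_0)\subset\mathcal K$.

Consider the harmonic function $H(E)=\mathrm{Im}(\zeta_0\sin E-E)$. Writing $\zeta_0=a+ib$, we have

$$H(\varphi+is)=a\cos\varphi\sinh s+b\sin\varphi\cosh s-s.$$

Its maximum over real $\varphi$ is $\mu(\zeta_0,s)-s$, attained at a point $\varphi(s)$ that can be chosen to depend smoothly on $s$. As a function of $s$, this maximum has its least value, zero, at $s_0$. Therefore $H$ and its gradient vanish at $E_0=\varphi(s_0)+is_0$. In other words,

$$\zeta_0\cos E_0=1,\qquad M:=E_0-\zeta_0\sin E_0\in\mathbb R. \tag{A.9}$$

Also $\sin E_0\ne0$, because $E_0$ is not real.

Let $n$ be the largest even integer less than $p$, and define $P$ by

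$$P(\sin\varphi)=-\cos M\cos n\varphi+\sin M\sin n\varphi\cos\varphi.$$

This is a polynomial of degree at most $n+1\le p$, and the Cauchy–Schwarz inequality gives $|P|\le1$ on $[-1,1]$. As $p\to\infty$, we have $h_p(y)\to h(y)=-\cos(y+M)$. For small real $\zeta$ it follows that $F'(\zeta)=-\cos E$, where $E=y(\zeta)+M$ solves Kepler's equation

$$E-\zeta\sin E=M. \tag{A.10}$$

Now let $\zeta=t\zeta_0$ with $0\le t<1$. Since $\mu(\zeta,s_0)<s_0$, equation (A.10) has no root with $|\mathrm{Im}\,E|=s_0$. Its roots in the strip $|\mathrm{Im}\,E|<s_0$ are bounded uniformly in $t$. By the argument principle their number, counted with multiplicity, is the same as at $t=0$, namely one. This root $E(t)$ is therefore real-analytic on $[0,1)$. Under (A.6), analytic continuation gives $F'(t\zeta_0)=-\cos E(t)$ on $[0,1)$.

By (A.9), near $E_0$ the equation (A.10) can be written as

$$t=\frac{E-M}{\zeta_0\sin E}=1+\tfrac12(E-E_0)^2+O(|E-E_0|^3).$$

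As $t\uparrow1$, it therefore has a root $E_0-i\sqrt{2(1-t)}+O(1-t)$. This root lies in the strip, so it is $E(t)$. Hence

$$F'(t\zeta_0)=-\cos E_0-i\sin E_0\,\sqrt{2(1-t)}+O(1-t).$$

This is impossible for a function that is holomorphic at $\zeta_0$. $\square$

### A.3 The proofs of Proposition 3.1 and Theorems 3.2 and 4.1

Write $f=\theta Nf_0$ with $f_0\in\mathcal P_{d,p}$. Since $\mathcal K_p$ is star-shaped, Theorem 2.3(i) shows that

$$G(\zeta)=\log\Psi_d(N\zeta f_0),\qquad G(0)=0,$$

is holomorphic on $\mathcal K_p$. Its derivative is $G'(\zeta)=N\,\mathbb E_{N\zeta f_0}(f_0)$, and its Taylor coefficients satisfy $G_j\theta^j=\kappa_j(f)/j!$.

*Proof of Proposition 3.1.* The maximizer $s_p$ in (2.3) satisfies

$$\tanh s_p=\frac{2}{p\sinh(2s_p/p)}\le\frac1{s_p},$$

which implies $\cosh s_p<2$. For $|\zeta|<\lambda_p$ we have $\mu(\zeta,s_p)\le|\zeta|\cosh s_p<p\tanh(s_p/p)$. Thus (A.4) gives $|G'(\zeta)|\le2N$ on that disc, and Cauchy's inequality gives $j|G_j|\le2N\lambda_p^{1-j}$. This is the bound on $\kappa_j(f)$, and summing over $j\ge m$ gives (3.3).

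If the series converges at $\zeta=\theta$, then $\Psi_d(N\zeta f_0)$ is the exponential of a holomorphic function on $|\zeta|<\theta$, and so has no zeros there. The divergence assertion therefore follows from Theorem 2.3(ii). $\square$

*Proof of Theorem 3.2.* Put $\tau(\zeta)=|\zeta|+|b|$, and let $\mathcal L$ be the convex set $\{\tau<1\}$. For nonreal $\zeta\in\mathcal L$, choose $s>0$ so that $\sinh^2s=|b|/|\zeta|$. Then

$$\cosh^2s\le2,\qquad s<1,\qquad \mu(\zeta,s)=\tau\tanh s\le\tau\,p\tanh(s/p). \tag{A.11}$$

Hence $\mathcal L\subset\mathcal K_p$. By (A.4), and by continuity at real points, $|G'|\le\sqrt2N$ on $\mathcal L$. It follows that $|G|\le\sqrt2N$ there.

By Lemma A.3, the function $\psi(\xi)=\xi/(1+\sqrt{1-\xi^2})$ maps the unit disc into $\mathcal L$. It satisfies $\psi(w)=\theta$ and $\psi=\frac12\xi(1+\psi^2)$. Lagrange's inversion formula gives, for $j\ge1$,

$$\psi(\xi)^j=\sum_{l\ge0}\frac{j}{j+2l}\binom{j+2l}{l}\Big(\frac\xi2\Big)^{j+2l}.$$

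Let $A$ be any holomorphic function on $\mathcal L$, with Taylor coefficients $A_j$ at $0$, and write $A(\psi(\xi))=\sum_kc_k\xi^k$. Collecting the terms with $k<m$ at $\xi=w$ and using (3.4), we obtain

$$A(\theta)-\sum_{j=0}^{m-1}\omega_{j,m}A_j\theta^j=\sum_{k\ge m}c_kw^k. \tag{A.12}$$

If $|A|\le B$ on $\mathcal L$, then Parseval's identity gives $\sum_k|c_k|^2\le B^2$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{k\ge m}c_kw^k\Big|\le\frac{Bw^m}{(1-w^2)^{1/2}}. \tag{A.13}$$

Taking $A=G$ proves (3.5).

For the converse, let $f_0(x)=P(x_1)$ with $P$ as in (A.8), and suppose that the polynomials $Q_{d,m}$ exist. For fixed $m$, the functions $\zeta\mapsto N^{-1}Q_{d,m}(N\zeta f_0)$ are polynomials of degree less than $m$, bounded on $[-\theta,\theta]$ uniformly in $d$. By (A.5), any subsequential limit is within $C\eta^m$ of $F$ on that interval. Bernstein's theorem then makes $F$ analytic at $1$, contrary to the proof of Theorem 2.3(iii). $\square$

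*Proof of Theorem 4.1.* The function $A(\zeta)=\mathbb E_{N\zeta f_0}(g)$ has $A_j\theta^j=\kappa_j(g;f)/j!$. By (A.4) and (A.11), it is bounded by $\|g\|\cosh(q/p)$ on $\mathcal L$. Thus (A.12) and (A.13) give (4.2).

For the covariance, fix a real unit vector $v_0$ and put $\ell(x)=v_0^\top x$. Now let

$$A(\zeta)=\mathbb E_{N\zeta f_0}(\ell^2)-[\mathbb E_{N\zeta f_0}(\ell)]^2,$$

so that $A_j\theta^j=v_0^\top\Gamma_j(f)v_0/j!$. Take a nonreal $\zeta\in\mathcal L$, choose $s$ as in (A.11), and put $\rho=s/p$.

We have $|\ell_{x,v}'(i\rho)|\le\cosh\rho$. By (A.3) and (A.11), the polynomial $N\zeta f_0+z\ell$ therefore satisfies (2.1) whenever

$$|z|<R:=\frac{(1-\tau)(d-2)\tanh\rho}{\cosh\rho}.$$

Since $|\mathrm{Im}\,\ell|\le\sinh\rho$ on $\mathcal T_\rho$, Theorem 2.1 shows that $J(z)=\mathbb E_{N\zeta f_0+z\ell}(\ell)$ is holomorphic for $|z|<R$ and satisfies $|\mathrm{Im}\,J|\le\sinh\rho$. For $0<r<R$,

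$$A(\zeta)=J'(0)=\frac{i}{\pi r}\int_0^{2\pi}\mathrm{Im}\,J(re^{i\varphi})\,e^{-i\varphi}\,\mathrm d\varphi.$$

Letting $r\uparrow R$, we obtain

$$|A(\zeta)|\le\frac{2\sinh\rho}{R}=\frac{2\cosh^2\rho}{(1-\tau)(d-2)}\le\frac{4}{(1-\tau)(d-2)}. \tag{A.14}$$

By continuity, the final bound holds throughout $\mathcal L$. On the circle $|\zeta|=1/4$ we have $\tau\le1/2$, so Cauchy's inequality gives $|A_j|\le8\cdot4^j/(d-2)$.

By (A.14) and Lemma A.3, $|A(\psi(\xi))|\le20/[(d-2)(1-|\xi|^2)]$. For $k\ge1$, Cauchy's inequality on the circle $|\xi|^2=k/(k+2)$ yields

$$|c_k|\le\frac{10e(k+2)}{d-2}\le\frac{28(k+2)}{d-2}.$$

We insert this in (A.12) and use $\sum_{k\ge m}(k+2)w^k\le(m+2)w^m/(1-w)^2$. All the matrices involved are real and symmetric, so taking the supremum over $v_0$ proves both (4.1) and the bound on $\Gamma_j(f)$. $\square$

### A.4 The proof of Theorem 5.1

*Part (i).* We may increase $\theta$ to a rational number less than $1$. By (3.5), it suffices to take $m=O(\log(d/\epsilon))$. Each power $f^j$ with $j<m$ has at most $(d+1)^{pm}$ monomials, and its integral is given by (3.2). The cumulants follow from these moments by the usual recursion. All numbers involved are rational, with bit length polynomial in $m$ and the input length.

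*Part (ii).* We reduce from the clique problem by means of the Motzkin–Straus theorem [13], which Nesterov [14] used similarly for optimization on the sphere. For a graph on $n$ vertices with clique number $c$, put

$$g(y)=2\sum_{\text{edges }\{i,j\}}y_i^2y_j^2,\qquad y\in\mathbb R^n.$$

That theorem states that $\max_{|y|=1}g(y)=1-1/c$.

Fix rational numbers $\alpha>1$ and $\beta>0$ with $\alpha+\beta\le\theta$, and an integer $K\ge4$ with $K\delta>2$. For large $n$, put $d=n^K$ and $D=d-n-2$. The polynomial $P$ in (A.8) is even and has integer coefficients. Hence

$$f(x)=Dp^{-2}\big[\alpha P(|y|)+\beta g(y)\big],\qquad y=(x_1,\ldots,x_n),$$

is a rational polynomial of degree at most $p$, and it satisfies (3.1).

Under the uniform distribution, $y$ has density proportional to $(1-|y|^2)^{D/2}$ on the unit ball. Thus $\Psi_d(f)=\int e^{DW}\mathrm dy\big/\int e^{DW_0}\mathrm dy$, where

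$$W_0(y)=\tfrac12\log(1-|y|^2),\qquad W=W_0+f/D.$$

We have $\max W_0=0$ and $\max W=\Phi(1-1/c)$, where

$$\Phi(u)=\max_{0\le r<1}\Big\{p^{-2}\big[\alpha P(r)+\beta ur^4\big]+\tfrac12\log(1-r^2)\Big\},\qquad 0\le u\le1.$$

Comparison with the value at the origin shows that all these maxima are attained at radius at most $r_1$, where $r_1<1$ depends only on $p$ and $\theta$. Since $|\nabla g|\le4$ on the unit ball, the gradients of $W$ and $W_0$ are bounded independently of $n$ on $|y|\le(1+r_1)/2$.

We bound each integral below by restricting it to a ball of radius $1/d$ about a maximizer. That ball has volume at least $(d\sqrt n)^{-n}$, while the unit ball has volume at most $2^n$. Therefore

$$\log\Psi_d(f)=D\,\Phi(1-1/c)+O(n\log d). \tag{A.15}$$

Since $P(r)=-1+p^2r^2/2+O(r^4)$ and $\alpha>1$, the maximum defining $\Phi(0)$ is attained at some $r_0>0$. The function $\Phi$ is convex, so its slope on $[0,1]$ is at least $\beta r_0^4/p^2$. The $n$ possible values of $\Phi(1-1/c)$ are therefore separated by at least a constant multiple of $n^{-2}$. Each can be computed to within $n^{-3}$ in polynomial time by a grid search on $[0,r_1]$.

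By (A.15), an estimate of $\log\Psi_d(f)$ to within $d^{1-\delta}$ determines $\Phi(1-1/c)$ to within $o(n^{-2})$. It therefore determines the clique number $c$. $\square$

### A.5 The proofs of the auxiliary lemmas

**Lemma A.1.** *Let $f$ and $g$ be complex polynomials. Every solution $u\in H^2(\mathcal S^{d-1})$ of $\Delta u+\nabla f\cdot\nabla u=g$ is the restriction of an entire function on $\mathbb C^d$.*

*Proof.* Let $p\ge1$ bound the degree of $f$. Write $u=\sum_nu_n$, where $u_n$ belongs to the space $\mathcal H_n$ of homogeneous harmonic polynomials of degree $n$. Put $a_n=\|u_n\|_{L^2}$ and $A_n=\sup_{k\ge n}a_k$. The constants below may depend on $f$ and $d$.

Multiplication by a polynomial of degree at most $p$ maps $\mathcal H_k$ into $\bigoplus_{|j-k|\le p}\mathcal H_j$. The identity

$$2\nabla f\cdot\nabla u_k=\Delta(fu_k)-f\Delta u_k-u_k\Delta f$$

shows that $\nabla f\cdot\nabla u_k$ lies in the same sum. Also $\|\nabla f\cdot\nabla u_k\|_{L^2}\le C(k+1)a_k$.

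For $n>\max\{p,\deg g\}$, projecting the equation onto $\mathcal H_n$ gives

$$n(n+d-2)\,a_n\le C\sum_{|k-n|\le p}(k+1)a_k.$$

Hence $A_n\le C'A_{n-p}/n$ for such $n$, and so $a_n^{1/n}\to0$. Since $\|u_n\|\le(\dim\mathcal H_n)^{1/2}a_n$ and $\dim\mathcal H_n$ grows polynomially in $n$, we also have $\|u_n\|^{1/n}\to0$.

Let $z=x+iy$ with $x,y\in\mathbb R^d$. The trigonometric polynomial $u_n(x\cos t+y\sin t)$ is bounded on $\mathbb R$ by $|z|^n\|u_n\|$, and its coefficient of $e^{-int}$ is $2^{-n}u_n(z)$. Thus $|u_n(z)|\le(2|z|)^n\|u_n\|$, and $\sum_nu_n$ converges locally uniformly on $\mathbb C^d$. $\square$

The next lemma is a form of the classical Bernstein–Walsh inequality.

**Lemma A.2.** *Let $h$ be a real trigonometric polynomial of degree at most $p$, with $|h|\le1$ on $\mathbb R$. Then, for $s\ge0$ and $\zeta\in\mathbb C$,*

$$|h(is/p)|\le\cosh s,\qquad |\mathrm{Im}[\zeta h(is/p)]|\le\mu(\zeta,s).$$

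*Proof.* Let $\gamma$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, extended by zero to $[-1,1]$. It is continuous and subharmonic on $\mathbb C$, and $\gamma(\cos t)=|\mathrm{Im}\,t|$.

Write $h(t)=Q(e^{-it})$ with $Q$ a Laurent polynomial. The function $\gamma(Q(z))-p\log|z|$ is subharmonic and bounded above for $|z|>1$, and it vanishes for $|z|=1$. It is therefore nonpositive. Taking $z=e^{s/p}$ gives $\gamma(h(is/p))\le s$.

This says that $h(is/p)$ lies in the filled ellipse with real semi-axis $\cosh s$ and imaginary semi-axis $\sinh s$. The first bound is immediate, and the second follows from the Cauchy–Schwarz inequality. $\square$

**Lemma A.3.** *If $|\xi|<1$ and $\zeta=\xi/(1+\sqrt{1-\xi^2})$, with the principal square root, then $1-|\zeta|-|b|\ge(1-|\xi|^2)/5$.*

*Proof.* Put $r=|\zeta|$. The square root has positive real part, so $r<1$. From $\xi=2\zeta/(1+\zeta^2)$ we obtain

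$$1-|\xi|^2=\frac{(1-r^2)^2-4b^2}{(1+r^2)^2-4b^2},$$

where the denominator is $|1+\zeta^2|^2$. In particular, $2|b|<1-r^2$. The numerator therefore satisfies

$$(1-r^2-2|b|)(1-r^2+2|b|)\le4(1-r-|b|)(1-r^2).$$

Since $|b|\le r$ and $2|b|<1-r^2$, the denominator is at least $\max\{(1-r^2)^2,4r^2\}$. By considering the cases $r^2\le1/5$ and $r^2\ge1/5$, we see that this maximum is at least $\frac45(1-r^2)$. Dividing the two bounds completes the proof. $\square$

## References

[1] G. Aarts, P. Giudice, and E. Seiler. Localised distributions and criteria for correctness in complex Langevin dynamics. *Ann. Physics* 337 (2013), 238–260.

[2] A. Bagyan and D. Richards. Complete asymptotic expansions and the high-dimensional Bingham distributions. *TEST* 33 (2024).

[3] A. Bagyan and D. Richards. Complete asymptotic expansions for the normalizing constants of high-dimensional matrix Bingham and matrix Langevin distributions. *SIGMA* 20 (2024), 094.

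[4] D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, Lecture Notes in Math. 1123, Springer, 1985, 177–206.

[5] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[6] A. Barvinok. Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556, 2026.

[7] F. Bencs, K. Liu, and G. Regts. On zeros and algorithms for disordered systems: mean-field spin glasses. arXiv:2507.15616 (first version), 2025.

[8] R. Beran. Exponential models for directional data. *Ann. Statist.* 7 (1979), 1162–1178.

[9] C. Bingham. An antipodally symmetric distribution on the sphere. *Ann. Statist.* 2 (1974), 1201–1225.

[10] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[11] A. Katsevich and A. Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151, 2026.

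[12] A. Kume and A. T. A. Wood. Saddlepoint approximations for the Bingham and Fisher–Bingham normalising constants. *Biometrika* 92 (2005), 465–476.

[13] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17 (1965), 533–540.

[14] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, 2003.

[15] G. Parisi. On complex probabilities. *Phys. Lett. B* 131 (1983), 393–395.

[16] J. Sjöstrand and W.-M. Wang. Supersymmetric measures and maximum principles in the complex domain. Exponential decay of Green's functions. *Ann. Sci. École Norm. Sup.* 32 (1999), 347–414.

[17] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

[18] D. Wu, L. Zhang, and P. Zhang. Uniform asymptotics and entropy structure of the Bingham distribution in arbitrary dimensions. arXiv:2609.07121, 2026.

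[19] C. N. Yang and T. D. Lee. Statistical theory of equations of state and phase transitions. I. Theory of condensation. *Phys. Rev.* 87 (1952), 404–409.
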